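\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{All the limit laws of the generalized Hill statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G70, 60F05, 62G32. Secondary 60F10, 60F17, 40E05}
\keywords{Extreme value theory; Hill estimator; Generalized Hill process; Limit types; Domains of attraction; Regular variation; Poisson process.}

\begin{abstract}
We determine all the limit laws of
\begin{equation*}
T_n(\tau)=\sum_{j=1}^{k}j^{\tau}\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),\qquad \tau>0,
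\end{equation*}
for an arbitrary parent distribution and a regular intermediate sequence $k=k(n)$. A nondegenerate limit is normal, lognormal, or a member of an explicit family of Poisson series indexed by $\xi>\tau-1/2$. For Hill's estimator, this family consists of stable laws. We find the exact domain of attraction of every non-Gaussian type. Convergence of a single statistic to a law of the third kind forces $\log X$ into an extremal domain and implies the functional convergence of the generalized Hill process. For $\tau<1/2$, the mere existence of a nondegenerate limit for $T_n(\tau)-b_n$ implies that $X$ has a regularly varying tail.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Denote by $X_{1,n}\le\dots\le X_{n,n}$ the order statistics of $n$ independent observations of a random variable $X>1$ with distribution function $F$. This paper is about the generalized Hill process
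\begin{equation}
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right) \label{tf}
\end{equation}
of Lo and Deme \cite{ld}, and mainly about its margins $T_n(\tau)=T_n(f_\tau)$, where $f_\tau(j)=j^\tau$ and $\tau>0$. The ratio $T_n(1)/k$ is Hill's estimator \cite{hill}, and the other margins are the statistics of Diop and Lo \cite{dl}.

\medskip
\noindent The limit theorems for (\ref{tf}) start from hypotheses on $F$. In the Fr\'echet and Gumbel domains, under rate conditions, $T_n(\tau)$ is asymptotically normal for $\tau\ge1/2$. For $\tau<1/2$ the limit has the type of
\begin{equation}
\sum_{j\ge1}j^{\tau-1}(E_j-1), \label{ldlaw}
\end{equation}
where the $E_j$ are independent standard exponential variables \cite{dl,ld,ldd}. An exact power model in the Weibull domain is treated in \cite{fall}. A complete description must also answer the two questions which the Fisher--Tippett--Gnedenko theorem answers for the maximum. Which limit laws can occur at all? What does a given limit say about $F$?

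\medskip
\noindent We study these questions with no hypothesis on $F$. On the integers $k=k(n)$ we assume throughout that
\begin{equation}
\begin{gathered}
k(n)\to\infty,\qquad k(n+1)-k(n)=o\big(\sqrt{k(n)}\big),\\
k(n)\text{ is regularly varying with an index }\alpha\in[0,1).
\end{gathered}\tag{K}
\end{equation}
Examples are $[cn^\alpha]$, $0<\alpha<1$, and $[\log n]$. Put $\Gamma_j=E_1+\dots+E_j$, $f(0)=0$ and
\begin{equation}
\cL_\xi(f)=\sum_{j\ge1}\big(f(j)-f(j-1)\big)\frac{\Gamma_j^{-\xi}-j^{-\xi}}{\xi}, \label{L}
\end{equation}
where the fraction means $\log(j/\Gamma_j)$ when $\xi=0$. For $f=f_\tau$ and $\xi>\tau-1/2$ the series converges absolutely a.s., by the law of the iterated logarithm.

\medskip
\noindent Our main result, Theorem \ref{main}, says that the limit types of $T_n(\tau)$ are exactly the normal, the lognormal, and those of $\cL_\xi(f_\tau)$, $\xi>\tau-1/2$. The last one occurs if and only if $\log X$ lies in the extremal domain of index $\xi$ and one increment of its quantile function at $k/n$ is negligible. The law (\ref{ldlaw}) is the case $\xi=0$. Thus the extreme value hypothesis, which is assumed in the papers above, is a consequence of their non-Gaussian limit theorem.

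\medskip
\noindent The closest earlier results are the following. Mason \cite{mason} showed that the law of large numbers for Hill's estimator characterizes the Fr\'echet domain. Cs\"org\H{o} and Viharos \cite{cv} showed that the estimator need not be asymptotically normal there. Cs\"org\H{o}, Haeusler and Mason \cite{chm} described the \emph{subsequential} limits of extreme sums, and Viharos \cite{vih} extended this to linear combinations of extreme values. Those limits involve arbitrary monotone functions, and our Lemma \ref{lem1} is a variant of their representation. The problem here is to find which of them can be limits along the whole sequence. For one intermediate order statistic this was done by Chibisov \cite{chib}; see also \cite{bdh}. For lightly trimmed sums it was done by Kesten \cite{kesten}, and for sums of records by Alcalde et al.\ \cite{alc}. The comparison of neighbouring sample sizes that we use appears in \cite{chib,alc}, and Lemma \ref{lem3} extends a step of \cite{alc}.

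\medskip
\noindent The main difficulty is that $T_n(\tau)$ satisfies no stability identity like those of sums and maxima. Moreover, the unknown centering hides the mean of the limit, which is the natural linear source of information on the quantile function. We recover the mean from the lower tail of the limit law, by a second order estimate of its Laplace transform, and then apply Wiener's theorem. We do not characterize the domain of attraction of the normal law, and our converse statements concern power weights only.

\medskip
\noindent Section \ref{sec2} contains the notation and the classical facts. The limit laws and their domains are found in Section \ref{sec3}, and the functional law in Section \ref{sec4}. Section \ref{sec5} treats three special cases. The four lemmas on which the main proof rests are in Section \ref{sec6}, and two analytic computations are left to the Appendix.

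\section{Some basics and notation}\label{sec2}

\noindent Limits are taken as $n\to\infty$ unless otherwise stated, and $\leadsto$ is weak convergence. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means that a ratio lies between two such constants. We write $Z\simeq Z'$ if $Z'$ has the law of $Z$ plus a constant. Two variables have the same \emph{type} if $Z'\simeq AZ$ for some $A>0$. The variables $\cN,\cN'$ are standard normal, independent of each other and of the $E_j$. For regular variation, in particular the uniform convergence theorem and Potter's bounds, we refer to \cite{bgt}.

Let $G(x)=F(e^x)$ and $Q(u)=G^{-1}(1-u)$, $0<u<1$, and put $Q(u)=Q(1-)$ for $u\ge1$. Define a measure $\nu$ on $(0,\infty)$ by $\nu(u,v]=Q(u)-Q(v)$. For any measure $\mu$ on $(0,\infty)$ let $\mu^{(s)}$ be its image under $t\mapsto st$, and put
\begin{equation*}
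\nu_n=\nu^{(n)},\qquad \pi_\xi(dt)=t^{-\xi-1}dt .
\end{equation*}
Convergence of measures means vague convergence on $(0,\infty)$. Let $D(G_\xi)$ be the max-domain of attraction of $G_\xi(x)=\exp(-(1+\xi x)^{-1/\xi})$. The next result is classical \cite[Chapter 1 and Appendix B]{dhf}.

\begin{theorem}\label{dehaan}
We have $G\in D(G_\xi)$ if and only if $\nu_n/a_n\to\pi_\xi$ for some $a_n>0$. In this case $a_n\sim a(1/n)$, where $a(\cdot)$ is regularly varying at $0$ with index $-\xi$ and
\begin{equation*}
\lim_{u\to0}\frac{Q(ut)-Q(u)}{a(u)}=\frac{t^{-\xi}-1}{\xi},\qquad t>0 .
\end{equation*}
For $\gamma>0$, $F\in D(G_\gamma)$ if and only if this holds with $\xi=0$ and $a\equiv\gamma$.
\end{theorem}

\subsection*{Poisson representation}
Let $N(t)=\#\{j:\Gamma_j\le t\}$ and $\tilde N(t)=N(t)-t$. The variables $\log X_{n-j+1,n}$ have the joint law of the $Q(U_{j,n})$, where the $U_{j,n}$ are uniform order statistics. The density of $(nU_{j,n})_{j\le k+1}$ with respect to the law of $(\Gamma_j)_{j\le k+1}$ is
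\begin{equation*}
e^{x}(1-x/n)_+^{\,n-k-1}\prod_{i=0}^k(1-i/n),\qquad x=\Gamma_{k+1}.
\end{equation*}
Its logarithm is $O(k/n)$ at $x=k+1$ and has derivative $(k+1-x)/(n-x)$, so it is $O_P(k/n)$. The total variation distance between the two laws therefore tends to $0$. So we may, and do, take
\begin{equation}
T_n(f)=\sum_{j=1}^kf(j)\,\nu_n(\Gamma_j,\Gamma_{j+1}],\qquad T_n(\tau)=\int_{(0,\Gamma_{k+1}]}N^\tau\,d\nu_n\quad\text{a.s.} \label{rep}
\end{equation}

\subsection*{Neighbouring sample sizes}
Put $u_n=k/n$. This sequence is regularly varying with index $\alpha-1<0$. Hence $u_{n'}\sim u_n$ if and only if $n'\sim n$, and then $k(n')\sim k(n)$. Also $u_{n+1}/u_n=1+o(k^{-1/2})$.

For $x>0$ let $n[x]$ be the largest $m<n$ with $u_m\ge u_n(1+x/\sqrt k)$. For $x<0$ let it be the smallest $m>n$ with $u_m\le u_n(1+x/\sqrt k)$, and let $n[0]=n$. If $x$ is fixed, or more generally $x=o(\sqrt k)$, then $n'=n[x]$ satisfies
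\begin{equation}
n'\sim n,\qquad u_{n'}=u_n\big(1+(x+o(1))/\sqrt k\big). \label{shift}
\end{equation}
Consequently, if $s>1$ is fixed and the map $m\mapsto m[-1]$ is iterated from $n$, the first index beyond $sn$ is $\sim sn$ and is reached after $\asymp\sqrt{k(n)}$ steps.

\subsection*{Profiles}
Fix $\tau>0$ and put $\chi(t)=t^{\tau-1}(t-1)_+$. Define
\begin{gather*}
M_n=\int_{(0,k]}\chi\,d\nu_n,\qquad H_n(v)=\tau\int_{(v,k]}t^{\tau-1}\nu_n(dt),\qquad \sigma_n^2=\int_1^kH_n(v)^2dv,\\
r_n=\frac1{\sqrt k}\int_1^kH_n(v)\,dv=\frac{\tau M_n}{\sqrt k},\qquad \psi_n(z)=k^\tau\Big\{Q(u_n)-Q\big(u_n(1+z/\sqrt k)\big)\Big\}.
\end{gather*}
Here $H_n(v)=0$ for $v\ge k$, $r_n\le\sigma_n$, $\psi_n$ is nondecreasing and $\psi_n(0)=0$. We say that a sequence of integers $n\to\infty$ has the \emph{profile} $(\mu,\sigma,r,\psi)$ for the norming $d_n>0$ if, along this sequence,
\begin{equation*}
\nu_n/d_n\to\mu,\qquad \sigma_n/d_n\to\sigma<\infty,\qquad r_n/d_n\to r,\qquad \psi_n/d_n\to\psi .
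\end{equation*}
The last limit is required at the continuity points of a nondecreasing $\psi:\mathbb R\to\mathbb R$. To a profile we attach $H_\mu(v)=\tau\int_{(v,\infty)}t^{\tau-1}\mu(dt)$ and
\begin{equation*}
\omega^2=\sigma^2-r^2-\int_1^\infty H_\mu(v)^2dv,\qquad V(\mu)=\lim_{R\to\infty}\int_{(0,R]}(N^\tau-\chi)\,d\mu .
\end{equation*}
Lemma \ref{lem1} shows that $\omega^2\ge0$ and that the limit exists in probability. For $\xi>\tau-1/2$, Fubini's theorem gives $\cL_\xi(f_\tau)=\int(N(t)^\tau-[t]^\tau)\pi_\xi(dt)$, so that
\begin{equation}
V(\pi_\xi)\simeq\cL_\xi(f_\tau). \label{VL}
\end{equation}

\section{The limit laws of $T_n(\tau)$}\label{sec3}

\noindent We say that $T_n(\tau)$ is \emph{attracted} to $Z$ if $(T_n(\tau)-b_n)/a_n\leadsto Z$ for some $a_n>0$ and $b_n$. Two conditions will be needed. The first concerns $G\in D(G_\xi)$, with $a(\cdot)$ as in Theorem \ref{dehaan}:
\begin{equation}
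k^\tau\Big\{Q\Big(\frac{k-\sqrt k}n\Big)-Q\Big(\frac{k+\sqrt k}n\Big)\Big\}=o\big(a(1/n)\big). \tag{C1}
\end{equation}
The second is that $y_0=Q(0+)$ is finite, $Q<y_0$, and
\begin{equation}
\frac{y_0-Q\big((k+z\sqrt k)/n\big)}{y_0-Q(k/n)}\to e^{\beta z},\qquad z\in\mathbb R. \tag{C2}
\end{equation}
By Potter's bounds, (C1) is automatic if $\xi>\tau$. It is also automatic if $\xi>\tau-1/2$ and $Q$ is locally absolutely continuous near $0$ with $uQ'(u)=O(a(u))$.

\begin{theorem}\label{main}
Let $\tau>0$, let $k$ satisfy (K), and let $F$ be arbitrary.
\begin{enumerate}
\item[(a)] If $T_n(\tau)$ is attracted to a nondegenerate $Z$, then $Z$ has the type of exactly one of the variables
\begin{equation*}
\cN,\qquad e^{\beta\cN}\ \ (\beta>0),\qquad \cL_\xi(f_\tau)\ \ (\xi>\tau-1/2).
\end{equation*}
Each of these types occurs for some $F$.
\item[(b)] For $\xi>\tau-1/2$, $T_n(\tau)$ is attracted to $\cL_\xi(f_\tau)$ if and only if $G\in D(G_\xi)$ and (C1) holds. One may take $a_n=a(1/n)$.
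\item[(c)] For $\beta>0$, $T_n(\tau)$ is attracted to $e^{\beta\cN}$ if and only if (C2) holds. One may take $a_n=k^\tau(y_0-Q(k/n))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $T_n=T_n(\tau)$. We shall use several times the bound
\begin{equation}
\nu_n[t,2t]\le Ca_nt^{\rho-\tau}\quad(1\le t\le2k,\ n\text{ large}),\qquad\text{for some }\rho\in(0,1/2). \label{growth}
\end{equation}
It implies $H_n(v)\le Ca_nv^{\rho-1}$ for $v\ge1$, and hence $\sigma_n=O(a_n)$. By Lemma \ref{lem1} and dominated convergence, every profile for the norming $a_n$ then has $\sigma^2=\int_1^\infty H_\mu^2$, that is, $r=\omega=0$.

\medskip\noindent\textbf{Step 1. Sufficiency and examples.}
Let $G\in D(G_\xi)$, $\xi>\tau-1/2$, assume (C1), and take $a_n=a(1/n)$. Then $\nu_n/a_n\to\pi_\xi$, and Potter's bounds give (\ref{growth}). For an integer $x$, condition (C1) at the index $n[x]$ gives $\psi_n(x+2/3)-\psi_n(x-2/3)=o(a_n)$. Thus
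\begin{equation}
\psi_n(z)=o(a_n)\qquad\text{for every }z. \label{psi0}
\end{equation}
By Lemma \ref{lem1}, $(T_n-M_n)/a_n\leadsto V(\pi_\xi)$, and (\ref{VL}) applies. An example is $Q(u)=(u^{-\xi}-1)/\xi$.

Now assume (C2) and take $a_n=k^\tau\nu_n(0,k]$. Then $\nu_n/a_n\to0$ and $\psi_n(z)/a_n\to e^{\beta z}-1$. Minkowski's inequality gives $\sigma_n\le\tau\int_{(1,k]}t^{\tau-1/2}d\nu_n=o(a_n)$. So $(T_n-M_n)/a_n\leadsto e^{\beta\cN}-1$. To get an example, invert $u_n$ asymptotically to write $k(n)\sim\bar k(u_n)$, with $\bar k$ positive, continuous and regularly varying at $0$. Then take $Q(u)=1-\exp(-\beta\int_u^1\bar k(v)^{1/2}dv/v)$.

Finally, for $Q(u)=1-u$ and the norming $k^{\tau+1/2}/n$, the profile has $\mu=0$, $\psi(z)=z$ and $r=\tau/(\tau+1)$. The limit is normal and nondegenerate.

\medskip\noindent\textbf{Step 2. There are two kinds of profiles.}
From now on $(T_n-b_n)/a_n\leadsto Z$, with $Z$ nondegenerate, and profiles are taken for the norming $a_n$. By Lemma \ref{lem2}, there are sequences along which $\sigma_n=O(a_n)$, and each of them has a subsequence with a profile. Given a profile, put
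\begin{equation*}
W_x=V(\mu)+\omega\cN'+\psi(\cN+x)-r(\cN+x),\qquad x\in\mathbb R .
\end{equation*}
By Lemma \ref{lem1}(a), $W_0\simeq Z$. The laws of the $W_x$ are equivalent, hence nondegenerate, and they depend continuously on $x$. Let $x$ be a continuity point of $\psi$ and let $n'$ satisfy (\ref{shift}). By Lemma \ref{lem1}(b), $T_{n'}/a_n$, suitably centered, tends in law to $W_x$. Convergence of types gives $a_{n'}/a_n\to A(x)>0$ and $W_x\simeq A(x)Z$. By continuity, all the $W_x$ have the type of $Z$.

Lemma \ref{lem3} and $\psi_n(0)=0$ now leave two possibilities. The profile may be \emph{linear}, which means that $\psi(z)=\kappa z$ with $\kappa\ge0$. Otherwise it is \emph{exponential}: for some $\kappa>0$ and $\beta\ne0$,
\begin{equation}
\psi(z)=rz+\kappa\frac{e^{\beta z}-1}\beta,\qquad Z\simeq\frac\kappa\beta e^{\beta\cN},\qquad A(x)=e^{\beta x}. \label{expo}
\end{equation}
In the second case $\kappa$ and $\beta$ are determined by $Z$.

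\medskip\noindent\textbf{Step 3. Some profile is exponential.}
Put $\delta=\kappa(\cosh\beta-1)/|\beta|$. For $L$ large enough, the set
\begin{equation*}
\cE=\{n:\ \sigma_n\le La_n,\ |\psi_n(1)+\psi_n(-1)|\ge\delta a_n\}
\end{equation*}
is infinite, and all the profiles along $\cE$ are exponential. Let $n'=n[\operatorname{sign}\beta]$. By (\ref{expo}) and Lemma \ref{lem1}(b), as $n\to\infty$ in $\cE$,
\begin{equation*}
a_{n'}/a_n\to e^{|\beta|},\qquad \sigma_{n'}=\sigma_n+o(a_n),\qquad |\psi_{n'}(1)+\psi_{n'}(-1)|/a_{n'}\to2\delta .
\end{equation*}
Hence $n'\in\cE$ for every large $n\in\cE$.

Suppose that $\beta<0$. Iterate $m\mapsto m[-1]$ from a large $n\in\cE$, and stop at the first $m>2n$. Then $m\in\cE$ and $a_m\ge e^{c\sqrt k}a_n$, where $k=k(n)$. On the other hand $u_m/u_n\to2^{\alpha-1}\in[1/2,1)$, and $\sigma_n^2\ge(k/3-1)H_n(k/3)^2$. Therefore
\begin{equation*}
\delta a_m\le\psi_m(1)-\psi_m(-1)\le Ck^\tau\nu(u_n/3,u_n]\le C\sqrt k\,\sigma_n\le C\sqrt k\,a_n .
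\end{equation*}
This is a contradiction, so $\beta>0$.

Let $m$ be any large integer. Choose $n\in\cE$ with $u_n\le u_m$, and iterate $n\mapsto n[1]$ until $u_n\le u_m<u_{n[1]}$. Every index with $u_n\le u_m$ is large, so the iteration stays in $\cE$. Along subsequences, $n'=m$ then satisfies (\ref{shift}) with some $x\in[0,1]$. By Lemma \ref{lem1}(b) and (\ref{expo}), $\sigma_m=O(a_m)$ along the whole sequence, and all profiles are exponential.

Passing from $n$ to $n[-1]$ multiplies any limit point of $\sigma_n/a_n$ by $e^\beta$. Since this sequence is bounded, it tends to $0$. So $r=0$, and $\psi_n(z)/a_n\to\kappa(e^{\beta z}-1)/\beta$ locally uniformly along the whole sequence. It follows that $\Delta(n)=\nu(u_{n[-1]},u_n]$ satisfies
\begin{equation*}
k^\tau\Delta(n)\sim\kappa a_n(1-e^{-\beta})/\beta,\qquad \Delta(n[-1])/\Delta(n)\to e^{-\beta}.
\end{equation*}
Summing along the iterates of $m\mapsto m[-1]$ gives $k^\tau\nu(0,u_n]\sim\kappa a_n/\beta$. Thus $y_0<\infty$, and the ratio in (C2), which is $1+\psi_n(z)/(k^\tau\nu(0,u_n])$, tends to $e^{\beta z}$.

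\medskip\noindent\textbf{Step 4. All profiles are linear: a growth bound.}
If some profile has $\mu=0$, then $Z$ is normal. Assume that none has. Take $L$ as in Lemma \ref{lem2}(c), and call $n$ \emph{good} if $\sigma_n\le La_n$. There is $R>1$ such that
\begin{equation}
\nu_n[1/R,R]\ge ca_n\qquad\text{for all large good }n, \label{lower}
\end{equation}
since otherwise a diagonal sequence would give a profile with $\mu=0$.

For real $x$ put $e(x)=\nu[1/(4Rx),4R/x]$. By (\ref{lower}) and Lemma \ref{lem2}(a), $e(x)\asymp a_n$ for large $x$ and good $n\in[x/4,4x]$. The interval $[x,3x]$ contains a good $n$, so $e(x)\asymp e(y)$ for $x\le y\le2x$. For such an $n$ and $1\le v\le k/(32R^2)$,
\begin{equation*}
H_n(v)\ge cv^{\tau-1}\nu_n[2v,32R^2v]=cv^{\tau-1}e\big(n/(8Rv)\big)\ge cv^{\tau-1}e(x/v).
\end{equation*}
Put $w(x)=x^{1-2\tau}e(x)^2$. The inequality $\sigma_n\le La_n$ yields
\begin{equation*}
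\int_1^Jw(x/v)\frac{dv}v\le C_0\,w(x)\qquad(x\ge x_0(J)),
\end{equation*}
where $C_0$ does not depend on $J$. Fix $J$ with $\log(J/2)>2C_0$. For each large $x$ there is then $v\in[2,J]$ with $w(x/v)\le w(x)/2$. By iteration there is $\varepsilon\in(0,1/2)$ such that $w(x/t)\le Ct^{-2\varepsilon}w(x)$ whenever $t\ge1$ and $x/t$ is large. Since $\nu_n[t,2t]\le e(n/t)$ and $e(n)=O(a_n)$, we obtain (\ref{growth}) with $\rho=1/2-\varepsilon$.

In particular, after enlarging $L$, every large $n$ is good. Then (\ref{lower}), with new constants, and Lemma \ref{lem2}(a) give
\begin{equation}
a_{n'}\asymp a_n\qquad\text{whenever }n'\asymp n. \label{comp}
\end{equation}

\medskip\noindent\textbf{Step 5. Identification of the limit.}
This step uses only (\ref{growth}), (\ref{comp}) and the linearity of all profiles. Every sequence has a subsequence with a profile, and for this profile
\begin{equation}
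Z\simeq V(\mu)+\kappa\cN . \label{Zk}
\end{equation}
Let $\cM$ be the set of the measures $\mu$ which occur with $\kappa=0$. The pairs $(\mu,\kappa)$ are the limit points of the relatively compact sequence $(\nu_n/a_n,\psi_n(1)/a_n)$. So $\cM$ is compact, and $0\notin\cM$.

We claim that the measure $\mu$ of any profile has a positive multiple in $\cM$. Fix $\rho'\in(\rho,1/2)$. By (\ref{growth}), $k^\tau\nu[u_n,2u_n]\le Ca_nk^\rho$. Hence there is an integer $i=i_n\in[1,k^{\rho'}]$ with $\psi_n(4i+2)-\psi_n(4i-2)=o(a_n)$. For $n'=n[4i]$ we have $\nu_{n'}/a_n\to\mu$ and $\psi_{n'}(1)=o(a_n)$. By (\ref{comp}), $a_{n'}/a_n\to A\in(0,\infty)$ along a subsequence, so $\mu/A\in\cM$. This proves the claim, and shows that $V(\mu)\simeq AZ$.

If $\nu_n/a_n\to\mu$, then $\nu_{[sn]}/a_n\to\mu^{(s)}$. By (\ref{comp}) and the claim, $\mu^{(s)}$ has a positive multiple in $\cM$. In view of (\ref{growth}) and (\ref{Zk}), Lemma \ref{lem4} applies. Thus $\cM=\{c_0\pi_\xi\}$ with $\xi>\tau-1/2$, and $Z$ has the type of $\cL_\xi(f_\tau)$ and is not normal.

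Suppose that some profile has $\kappa>0$. By (\ref{Zk}), the characteristic function $\phi$ of $Z$ satisfies $|\phi(\lambda)|=|\phi(A\lambda)|e^{-\kappa^2\lambda^2/2}$. This is impossible for $A=1$. For $A>1$, iteration contradicts the continuity of $\phi$ at $0$. For $A<1$, iteration gives $|\phi(\lambda)|=e^{-c\lambda^2}$, and Cram\'er's theorem makes $Z$ normal, which is excluded. So $\kappa=0$ for all profiles. Hence $\nu_n/a_n\to c_0\pi_\xi$ and $\psi_n(\pm1)=o(a_n)$ along the whole sequence. By Theorem \ref{dehaan}, $G\in D(G_\xi)$ and (C1) holds.

\medskip
It remains to check that the types listed in (a) are distinct; necessity in (b) and (c) then follows from Steps 3--5. The normal and lognormal types are distinct. By Lemma \ref{lem4} with $\cM=\{\pi_\xi\}$, $\cL_\xi(f_\tau)$ has none of these types. If $\cL_\xi(f_\tau)\simeq A\cL_{\xi'}(f_\tau)$, the same lemma with $\cM=\{\pi_\xi,A\pi_{\xi'}\}$ gives $\xi=\xi'$.
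\end{proof}

\section{The functional law of $T_n(f)$}\label{sec4}

\noindent Write $\Delta f(j)=f(j)-f(j-1)$ and define
\begin{equation*}
\cF_\tau=\{f:\ f(0)=0,\ |\Delta f(j)|\le\Delta f_\tau(j)\text{ for all }j\ge1\}.
\end{equation*}
This class contains every $f_{\tau'}$ with $0<\tau'\le\tau$. Put $b_n(f)=\sum_{j=1}^kf(j)\,\nu_n(j,j+1]$. The next theorem shows that one margin governs the whole process.

\begin{theorem}\label{func}
Let $\tau>0$ and assume (K). The following are equivalent.
\begin{enumerate}
\item $T_n(\tau)$ is attracted to a nondegenerate law whose type is neither normal nor lognormal.
\item $G\in D(G_\xi)$ for some $\xi>\tau-1/2$, and (C1) holds.
\item For some $\xi>\tau-1/2$ and $a_n>0$, the process $\{(T_n(f)-b_n(f))/a_n,\ f\in\cF_\tau\}$ converges weakly in $\ell^\infty(\cF_\tau)$ to $\{\cL_\xi(f),\ f\in\cF_\tau\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (3)$\Rightarrow$(1)$\Rightarrow$(2). Assume (2) and take $a_n=a(1/n)$. Summation by parts in (\ref{rep}) gives
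\begin{equation*}
T_n(f)-b_n(f)=\sum_{j=1}^k\Delta f(j)\Big\{Q\Big(\frac{\Gamma_j}n\Big)-Q\Big(\frac jn\Big)\Big\}-f(k)\Big\{Q\Big(\frac{\Gamma_{k+1}}n\Big)-Q\Big(\frac{k+1}n\Big)\Big\}.
\end{equation*}
As $|f(k)|\le k^\tau$, the last term is $o_P(a_n)$ uniformly in $f$, by (\ref{psi0}). For fixed $J$, the sum of the first $J$ terms, divided by $a_n$, converges a.s.\ and uniformly in $f$ to the corresponding partial sum of (\ref{L}). On the event $\{\Gamma_J\ge J/2,\ \Gamma_k\le2k\}$, the sum over $J<j\le k$ is bounded in absolute value by
\begin{equation*}
\int_{[J/2,2k]}\sum_j\Delta f_\tau(j)\big|1_{\{\Gamma_j<t\}}-1_{\{j<t\}}\big|\,\nu_n(dt)=\int_{[J/2,2k]}\big|N(t-)^\tau-(\lceil t\rceil-1)^\tau\big|\,\nu_n(dt).
\end{equation*}
The last integrand has mean $O(t^{\tau-1/2})$. By (\ref{growth}) the integral has mean at most $Ca_nJ^{\rho-1/2}$. Letting $J\to\infty$, we see that the supremum over $\cF_\tau$ of $|(T_n(f)-b_n(f))/a_n-\cL_\xi(f)|$ tends to $0$ in probability. All these processes are continuous linear images of random elements of a weighted $\ell^1$ space, so they are measurable and tight.
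\end{proof}

\section{Special cases}\label{sec5}

\noindent We begin with the law (\ref{ldlaw}). The next result is an analogue, for convergence in law, of Mason's characterization \cite{mason}. Condition (K) remains in force.

\begin{corollary}
Let $0<\tau<1/2$. Then $T_n(\tau)-b_n$ has a nondegenerate limit law for some $b_n$ if and only if $F\in D(G_\gamma)$ for some $\gamma>0$ and
\begin{equation}
k^\tau\log\frac{F^{-1}(1-(k-\sqrt k)/n)}{F^{-1}(1-(k+\sqrt k)/n)}\to0 . \label{fre}
\end{equation}
Up to a shift, the limit is $\gamma\sum_{j\ge1}j^{\tau-1}(E_j-1)$.
\end{corollary}

\begin{proof}
Suppose that there is convergence with $a_n=1$. By Lemma \ref{lem2}(a), $\nu[u,2u]$ is bounded, so (\ref{growth}) holds with $\rho=\tau$. Relation (\ref{comp}) is trivial. No profile is exponential, since $A(x)\equiv1$. Step 5 above gives $\nu_n\to\gamma\pi_\xi$ for some $\gamma>0$, and $\psi_n(\pm1)\to0$, which is (\ref{fre}). Since $\nu_{2n}=\nu_n^{(2)}$ has the same limit as $\nu_n$, we have $\xi=0$. By Theorem \ref{dehaan}, $F\in D(G_\gamma)$.

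The converse is Theorem \ref{main}(b) with $a\equiv\gamma$, and the limit is $\gamma\cL_0(f_\tau)$ up to a shift. To identify this law, take $Q(u)=-\log u$. Then $T_n(\tau)$ has the law of $\sum_{j\le k}j^{\tau-1}E_j$, by the Malmquist representation.
\end{proof}

\noindent Write $Q(u)=\log c+\log(1+p(u))-\gamma\log u+\int_u^1b(t)t^{-1}dt$, as in Karamata's representation. Then (\ref{fre}) says that the increment of $p$ between $(k-\sqrt k)/n$ and $(k+\sqrt k)/n$ is $o(k^{-\tau})$. The sufficient conditions of \cite{ld,ldd}, which also provide a simpler centering, ask for $p=o(k^{-\tau-1})$ uniformly on $(0,\lambda k/n]$ and for a rate on $b$.

\begin{corollary}
The nondegenerate limit types of Hill's estimator are the normal, the lognormal, and the stable types of index $1/\xi\in(0,2)$ which are totally skewed to the right. The stable type occurs if and only if $\PP(\log X>x)$ is regularly varying with index $-1/\xi$ and (C1) holds with $\tau=1$.
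\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\tau=1$. For $\xi>1/2$, $V(\pi_\xi)$ is, up to a shift, the compensated sum of the Poisson points $\Gamma_j^{-\xi}/\xi$. This is the series representation of a stable law \cite{lwz}.
\end{proof}

\noindent In the Weibull domain, the critical value of $\tau$ depends on the extreme value index.

\begin{corollary}
Let $F\in D(G_\xi)$ with $\xi<0$. If $\tau<\xi+1/2$, then $T_n(\tau)$ is attracted to $\cL_\xi(f_\tau)$ exactly when (C1) holds. If $\tau\ge\xi+1/2$, every nondegenerate limit is normal.
\end{corollary}

\begin{proof}
Here $G\in D(G_\xi)$, and $y_0-Q$ is regularly varying, so (C2) fails for every $\beta>0$. Apply Theorem \ref{main}.
\end{proof}

\section{Technical lemmas}\label{sec6}

\noindent We keep the notation $T_n=T_n(\tau)$, and put
\begin{equation*}
S_n=\int_{(0,k]}N^\tau d\nu_n,\qquad \zeta_n=(\Gamma_{k+1}-k)/\sqrt k .
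\end{equation*}
For $t$ between $k$ and $\Gamma_{k+1}$, $N(t)$ lies between $N(k)$ and $k+1$. Hence
\begin{equation}
T_n-S_n=(1+o_P(1))\,\psi_n(\zeta_n). \label{TS}
\end{equation}

\begin{lemma}\label{lem1}
Let a sequence have the profile $(\mu,\sigma,r,\psi)$ for the norming $d_n$.
\begin{enumerate}
\item[(a)] We have $H_n/d_n\to H_\mu$ a.e.\ and $\omega^2\ge0$, the variable $V(\mu)$ exists, and
\begin{equation*}
(T_n-M_n)/d_n\leadsto V(\mu)+\omega\cN'+\psi(\cN)-r\cN .
\end{equation*}
\item[(b)] If $x$ is a continuity point of $\psi$ and $n'$ satisfies (\ref{shift}), then the sequence $n'$ has the profile $(\mu,\sigma,r,\psi(x+\cdot)-\psi(x))$ for the same norming $d_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By monotonicity,
\begin{equation}
H_n(R)\le\sigma_n/\sqrt{R-1},\qquad R>1. \label{Htail}
\end{equation}
With vague convergence, this gives $H_n/d_n\to H_\mu$ a.e.\ and $H_n(1/2)=O(d_n)$. By Fatou's lemma, $H_\mu\in L^2(1,\infty)$. Put
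\begin{equation*}
D(t)=N(t)^\tau-\chi(t)-\tau t^{\tau-1}\big(\tilde N(t)-\tilde N(1)\big)1_{\{t>1\}}.
\end{equation*}
The inequality $|y^\tau-1-\tau(y-1)|\le C(|y-1|^2+|y-1|^{2\vee\tau})$, $y\ge0$, gives $\E|D(t)|\le Ct^{\tau-1}$ for $t\ge1$. By Fubini's theorem,
\begin{equation*}
S_n-M_n=\int_{(0,k]}D\,d\nu_n+\int_1^kH_n\,d\tilde N .
\end{equation*}
The same identity for $\mu$ on $(0,R]$, with $R\to\infty$, shows that $V(\mu)$ exists and equals $\int D\,d\mu+\int_1^\infty H_\mu\,d\tilde N$.

Almost surely, $D$ is locally bounded, vanishes near $0$ and is continuous $\mu$-a.e. So $d_n^{-1}\int_{(0,R]}D\,d\nu_n\to\int_{(0,R]}D\,d\mu$ a.s.\ when $\mu\{R\}=0$. Also $\E\int_{(R,k]}|D|\,d\nu_n\le CH_n(R)$. Choose $R_n\to\infty$, $R_n=o(k)$, so slowly that $\int_1^{R_n}(H_n/d_n-H_\mu)^2\to0$. By (\ref{Htail}), $\int_{(R_n,k]}D\,d\nu_n=o_P(d_n)$ and
\begin{equation*}
\frac1{d_n}\Big(\int_{(0,R_n]}D\,d\nu_n+\int_1^{R_n}H_n\,d\tilde N\Big)\to V(\mu)\quad\text{in probability}.
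\end{equation*}
The left side is independent of the pair
\begin{equation*}
\Big(\frac1{d_n}\int_{R_n}^kH_n\,d\tilde N,\ -\frac1{\sqrt k}\int_{R_n}^kd\tilde N\Big).
\end{equation*}
The integrands of this pair tend to $0$ uniformly. Its variances tend to $\sigma^2-\int_1^\infty H_\mu^2$ and $1$, and its covariance tends to $-r$. Hence $\omega^2\ge0$, and expansion of the characteristic function shows that the pair tends in law to $(\omega\cN'-r\cN,\cN)$. Its second coordinate is $\zeta_n+o_P(1)$, because $\tilde N(\Gamma_{k+1})=k+1-\Gamma_{k+1}$ and, by Kolmogorov's inequality, $\tilde N(\Gamma_{k+1})-\tilde N(k)=o_P(\sqrt k)$. We conclude by (\ref{TS}) and the extended continuous mapping theorem.

(b) Put $s=n'/n$, which tends to $1$. Then $\nu_{n'}=\nu_n^{(s)}$ and
\begin{equation*}
\psi_{n'}(z)=(1+o(1))\{\psi_n(x+z+o(1))-\psi_n(x+o(1))\}.
\end{equation*}
The $\nu$-mass between $u_n$ and $u_{n'}$ is $O(k^{-\tau}d_n)$. So $H_{n'}(v)=s^{\tau-1}H_n(v/s)+O(d_n/k)$ uniformly in $v$, and both functions vanish for $v>2k$. Since $H_n(1/2)=O(d_n)$, it follows that $\sigma_{n'}-\sigma_n$ and $r_{n'}-r_n$ are $o(d_n)$.
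\end{proof}

\noindent The terms $\psi(\cN)$ and $r\cN$ may cancel, so tightness does not directly bound $\sigma_n/a_n$. The next lemma shows that such a cancellation cannot persist from $n$ to $2n$.

\begin{lemma}\label{lem2}
Suppose that $(T_n-b_n)/a_n$ is tight. Then
\begin{enumerate}
\item[(a)] $\nu_n[1/R,R]=O(a_n)$ for every $R>1$;
\item[(b)] $\psi_n(z)=O(a_n+\sigma_n)$ for every $z$;
\item[(c)] there is $L$ such that, for all large $n$, some $m\in[n,2n]$ has $\sigma_m\le La_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Exchanging $E_1$ and $E_2$ turns $T_n$ into a variable $T_n'$ with the same law. So $(T_n-T_n')/a_n$ is tight. On the event $\{E_1<1/R,\ E_2>R\}$ we have $T_n-T_n'=\nu_n(E_1,E_2]\ge\nu_n[1/R,R]$.

(b) Put $d_n=a_n+\sigma_n$. The treatment of $S_n$ in Lemma \ref{lem1} does not involve $\psi_n$. Applied along subsequences, it gives $S_n-M_n=O_P(d_n)$. Thus $T_n-S_n=b_n-M_n+O_P(d_n)$. The left side is $\ge0$ when $\zeta_n\ge0$ and $\le0$ when $\zeta_n\le0$, so $b_n-M_n=O(d_n)$. By (\ref{TS}), $\psi_n(\zeta_n)=O_P(d_n)$, and the monotonicity of $\psi_n$ gives (b).

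(c) Consider first a sequence along which $\sigma_n/a_n\to\infty$. By (a) and (b), each of its subsequences has a further one with a profile $(0,1,r,\psi)$ for the norming $\sigma_n$. The limit in Lemma \ref{lem1}(a) must be constant, so $\omega=0$, $r=1$ and $\psi(z)=z$. Thus $r_n\sim\sigma_n$ and $\psi_n(-2)\sim-2r_n$.

The monotone functions $y\mapsto\sqrt k\,H_n(ky)/r_n$ on $(1/k,1)$ have integral $1$, and the integrals of their squares tend to $1$. So they tend to $1$ in $L^1$ and pointwise. For every $\theta\in(0,1)$ it follows that
\begin{equation*}
\tau\int_{(0,\theta k]}\chi\,d\nu_n=\int_1^{\theta k}\big(H_n(v)-H_n(\theta k)\big)dv=o(M_n).
\end{equation*}
As $\theta$ is arbitrary, this gives $M_n\sim k^\tau\nu(\theta u_n,u_n]$. Since $r_n=\tau M_n/\sqrt k$, we get
\begin{equation}
\nu\big(u_n(1-2/\sqrt k),u_n\big]\sim\frac{2\tau}{\sqrt k}\,\nu(\theta u_n,u_n]>0\qquad\text{for every }\theta\in(0,1). \label{cancel}
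\end{equation}

If (c) fails, there is a sequence of $n$ along which $\min_{n\le m\le2n}\sigma_m/a_m\to\infty$. Then (\ref{cancel}) holds uniformly for the indices $m\in[n,2n]$. For these, $u_m/5\le u_n/4\le3u_m/5$. So $\Pi(m)=\nu(u_n/4,u_m]$ satisfies
\begin{equation*}
\Pi(m[-1])\ge\big(1-3\tau/\sqrt{k(m)}\big)\Pi(m).
\end{equation*}
Iterate from $n$ up to the first index $m^*>3n/2$. There are $O(\sqrt{k(n)})$ steps, so $\Pi(m^*)\ge c\,\Pi(n)$. But $u_{m^*}/u_n\to(3/2)^{\alpha-1}<1$, so (\ref{cancel}), used with two values of $\theta$, gives $\Pi(m^*)=o(\Pi(n))$. This is a contradiction.
\end{proof}

\noindent The following lemma is proved in \cite{alc} for Gaussian $V$ and convex nondecreasing $g$. The stochastic ordering used there is not available here.

\begin{lemma}\label{lem3}
Let $g(z)=\psi(z)-rz$, with $\psi$ nondecreasing, and let $V$ be independent of $\cN$. Suppose that the variables $W_x=V+g(\cN+x)$, $x\in\mathbb R$, are nondegenerate and all of one type. Then either $g$ is affine, or $V$ is constant and $g(z)=g(0)+\kappa(e^{\beta z}-1)/\beta$ with $\kappa>0$, $\beta\ne0$.
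\end{lemma}

\begin{proof}
Write $W_x=_dA(x)W_0+B(x)$. By the monotonicity of $\psi$, it is enough to identify $g$ almost everywhere.

\emph{(i) Location families.} Let $\Theta_x=\varphi(V,\cN+x)$. Suppose that $\Theta_0$ has all exponential moments and that $\Theta_x=_d\Theta_0+b(x)$ for all $x$. Then
\begin{equation*}
\E e^{\lambda\Theta_0+x\cN}=e^{x^2/2+\lambda b(x)}\,\E e^{\lambda\Theta_0}.
\end{equation*}
The left side is log-convex in $x$. Letting $\lambda\to\pm\infty$ shows that $b(x)=\beta x$ for some $\beta$. On replacing $x$ by $x-\lambda\beta$, the right side factorizes. So $\Theta_0-\beta\cN$ is independent of $\cN$. If $\Theta_0$ is a function of $\cN$ alone, this difference is constant.

\emph{(ii) If $W_0$ has sub-Gaussian tails, then $A$ is constant.} Otherwise take $x,y$ with $A(x)=\theta^3A(y)$ and $\theta>1$, and put $p(w)=\PP(|W_y|>w)$. For large $w$,
\begin{equation}
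p(w)\le\PP(|W_x|>\theta^2w). \label{tails}
\end{equation}
By a Gaussian change of measure and H\"older's inequality, the right side is at most $Cp(\theta^2w)^{1/\theta}$. Iteration gives $p(w)\le Cp(\theta^{2j}w)^{\theta^{-j}}$, which tends to $0$ as $j\to\infty$. So $W_y$ is bounded. But $W_x$ and $W_y$ have equivalent laws, hence the same support, which contradicts $\theta>1$.

\emph{(iii) The case of bounded $A$.} The family $W_x-B(x)$ is tight, and so is the family $g(\cN+x)-g(\cN'+x)$. Hence $\psi(x+1)-\psi(x)$ is bounded, and $|g(z)|\le C(1+|z|)$. If $A$ were not constant, (\ref{tails}) would give, for large $w$,
\begin{equation*}
p(w)\le p(\theta w)+\PP\big(|W_x-W_y|>(\theta^2-\theta)w\big)\le p(\theta w)+e^{-cw^2}.
\end{equation*}
By iteration $p(w)\le Ce^{-cw^2}$, contrary to (ii). So $A\equiv1$. Cancel the characteristic function of $V$ near $0$ and use the analyticity of that of $g(\cN+x)$. We get $g(\cN+x)=_dg(\cN)+B(x)$, and $g$ is affine by (i).

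\emph{(iv) The case of unbounded $A$.} Let $A(x_i)\to\infty$ and put $q_i(z)=(\psi(z+x_i)-rx_i-B(x_i))/A(x_i)$. For each $x$,
\begin{equation*}
(W_{x_i+x}-B(x_i))/A(x_i)=q_i(\cN+x)+o_P(1).
\end{equation*}
Taking $x=0$ shows that $q_i\to q$ a.e., where $q$ is the left continuous nondecreasing function with $q(\cN)=_dW_0$. By convergence of types, every $q(\cN+x)$ has the type of $q(\cN)$. Comparing quantiles gives $q(z+x)=A_1(x)q(z)+B_1(x)$. The monotone solutions of this classical equation are affine or of the form $c_1+c_2e^{c_3z}$. By (ii), $W_0$ is not normal, so it has the type of $\pm e^{c_3\cN}$.

The finite endpoint $w_0$ of its support is common to all the $W_x$. Hence (i) applies to $\Theta_x=\log|W_x-w_0|$, and gives $A(x)=e^{\beta x}$ with $\beta\ne0$. Since $\inf A=0$, the characteristic function of $V$ has modulus $1$, so $V$ is constant. By (i) again, $g(z)=c_4+c_5e^{\beta z}$. Finally $c_5\beta>0$, because $g(z)+rz$ is nondecreasing.
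\end{proof}

\noindent The last lemma is the core of the paper.

\begin{lemma}\label{lem4}
Let $Z$ be nondegenerate, $0<\rho<1/2$, and let $\cM$ be a nonempty compact set of nonzero Radon measures on $(0,\infty)$. Suppose that, for all $\mu\in\cM$,
\begin{enumerate}
\item[(a)] $\mu[t,2t]\le Ct^{\rho-\tau}$ for $t\ge1$, with $C$ independent of $\mu$;
\item[(b)] for each $s>0$, a positive multiple of $\mu^{(s)}$ belongs to $\cM$;
\item[(c)] $V(\mu)\simeq Z$.
\end{enumerate}
Then $\cM=\{c_0\pi_\xi\}$ for some $c_0>0$ and $\xi>\tau-1/2$. The type of $Z$ is neither normal nor lognormal.
\end{lemma}

\begin{proof}
By (c), $\cM$ contains at most one multiple of a given measure. So there is a unique $A_\mu(s)>0$ such that $\theta_s\mu:=\mu^{(s)}/A_\mu(s)\in\cM$, and
\begin{equation}
A_\mu(ss')=A_\mu(s)A_{\theta_s\mu}(s'). \label{cocycle}
\end{equation}
By compactness there is $R>1$ with $\mu(1/R,R)\asymp1$ on $\cM$. Hence, uniformly in $\mu$ and $s$,
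\begin{equation}
A_\mu(s)\asymp\mu\big(1/(Rs),R/s\big). \label{Amass}
\end{equation}
For $s$ in a compact subset of $(0,\infty)$, $A_\mu(s)$ is therefore bounded, and by (\ref{cocycle}) it is bounded away from $0$. Since $\cM$ is closed and $A_\mu(s)$ is unique, $A$ is jointly continuous. By (a) and (\ref{Amass}), $A_\mu(1/s)\le Cs^{\rho-\tau}$ for $s\ge1$. So (\ref{cocycle}) gives
\begin{equation}
A_\mu(s)\ge cs^{\tau-\rho},\qquad s\ge1. \label{Alow}
\end{equation}

Put $h_\mu(t)=\mu[t,1]$, which is $0$ for $t>1$, and $V'(\mu)=\int_{(1,\infty)}(N^\tau-\chi)d\mu$. For $t\ge1$, each $L^p$ norm of $N(t)^\tau-\chi(t)$ is $O(t^{\tau-1/2})$. By (a), each moment of $V'(\mu)$ is bounded on $\cM$. Since $V(\mu)-V'(\mu)=\sum_{j\le N(1)}\Delta f_\tau(j)h_\mu(\Gamma_j)$, we have
\begin{equation}
0\le V(\mu)-V'(\mu)-h_\mu(\Gamma_1)\le N(1)^\tau h_\mu(\Gamma_2). \label{onejump}
\end{equation}
In particular the family $V(\mu)$ is tight, so the shifts in (c) are bounded.

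\medskip\noindent\emph{First case: every $\mu\in\cM$ has $A_\mu(s)>2$ for some $s>1$.}
By continuity and compactness, $s$ can be chosen in a fixed finite set. Iterating (\ref{cocycle}), we find $\delta>0$ such that $A_\mu(ss')\ge c\,s'^{\,\delta}A_\mu(s)$ for all $\mu$, $s>0$ and $s'\ge1$. Summing (\ref{Amass}) along a geometric sequence gives $h_\mu(p)\asymp A_\mu(1/p)$ for $p\le R^{-2}$. So, uniformly in $\mu$ as $p\to0$,
\begin{equation*}
h_\mu(p)\ge cp^{-\delta},\qquad h_\mu(p^{2/3})\le Cp^{\delta/3}h_\mu(p).
\end{equation*}
Outside an event of probability $o(p)$ we have $\Gamma_2>p^{2/3}$, $N(1)^\tau\le p^{-\delta/6}$ and $|V'(\mu)|\le p^{-\delta/2}$. Then (\ref{onejump}) gives $|V(\mu)-h_\mu(\Gamma_1)|\le Cp^{\delta/6}h_\mu(p)$. Let $q(p)$ be the quantile of $Z$ of order $1-p$. Since $\PP(\Gamma_1\le p)\sim p$, for each $\eta\in(0,1)$ we obtain
\begin{equation}
(1-\eta)\,q\big((1+\eta)p\big)\le h_\mu(p)\le(1+\eta)\,q\big((1-\eta)p\big)\qquad(p\le p_0(\eta),\ \mu\in\cM). \label{quant}
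\end{equation}

For fixed $s$, $h_\mu(p/s)=A_\mu(s)h_{\theta_s\mu}(p)+O(1)$. Apply (\ref{quant}) to both sides, let $\eta\to0$ and use the continuity of $A_\mu$. This gives $q(p/s)/q(p)\to A_\mu(s)$ as $p\to0$. Hence $A_\mu(s)=s^\xi$, where $\xi\ge\delta$ does not depend on $\mu$, and $q$ is regularly varying with index $-\xi$. By (\ref{Alow}), $\xi>\tau-1/2$. Now (\ref{quant}) says that $h_\mu(p)/q(p)\to1$ uniformly on $\cM$. So for $0<t<t'$, as $s\to0$,
\begin{equation*}
\mu[t,t')=s^\xi\{h_{\theta_s\mu}(st)-h_{\theta_s\mu}(st')\}=s^\xi q(s)\{t^{-\xi}-t'^{\,-\xi}+o(1)\}.
\end{equation*}
Thus $s^\xi q(s)$ converges, and every $\mu\in\cM$ is the same multiple of $\pi_\xi$. Since $Z$ has an infinite moment, it is neither normal nor lognormal.

\medskip\noindent\emph{Second case: some $\mu_0\in\cM$ has $A_{\mu_0}(s)\le2$ for all $s>1$.}
By (\ref{Alow}), $\tau\le\rho<1/2$. By (\ref{Amass}), $h_{\mu_0}(t)=O(\log(1/t))$ as $t\to0$. So $Z$ has all moments, by (\ref{onejump}). Now fix any $\mu\in\cM$ and write $A=A_\mu$. By (\ref{onejump}) again, $h_\mu(\Gamma_1)$ has all moments. Hence $h_\mu(t)=O(t^{-\varepsilon})$ for every $\varepsilon>0$, and $\int_{(0,1]}t^\tau d\mu<\infty$. We may therefore define
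\begin{equation}
U_s=\int_0^\infty\big(N(st)^\tau-(st)^\tau\big)\mu(dt),\qquad \Psi_s(\lambda)=\log\E e^{-\lambda U_s}. \label{Us}
\end{equation}
As $U_s\simeq V(\mu^{(s)})$, there are constants $B(s)$ with
\begin{equation}
U_s=_dA(s)U_1+B(s). \label{selfsim}
\end{equation}
We shall prove that $A$ is a power and that $B=0$.

Since $|y^\tau-1|\le|y-1|$ for $y\ge0$, we have $\E|N(t)^\tau-t^\tau|\le\min(2t^\tau,t^{\tau-1/2})$. By dominated convergence, $\E|U_s|=o(s^\tau)$ as $s\to\infty$. Since $U_1$ is nondegenerate,
\begin{equation}
A(s)=o(s^\tau),\qquad B(s)=o(s^\tau)\qquad(s\to\infty). \label{small}
\end{equation}
Lemma \ref{lem5} in the Appendix states that $\Psi_s(\lambda)$ is finite for $\lambda\ge0$ and that $\Psi_s(\lambda)=s\Psi_1(s^{\tau-1}\lambda)+o(\lambda)$ as $\lambda\to\infty$. By (\ref{selfsim}), also $\Psi_s(\lambda)=\Psi_1(A(s)\lambda)-\lambda B(s)$. Put $\ell(\lambda)=\Psi_1(\lambda)/\lambda$ and $P(s)=s^{1-\tau}A(s)$. Comparing the two expressions at the point $s^{1-\tau}\lambda$, we get
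\begin{equation}
A(s)\,\ell(P(s)\lambda)-s^\tau\ell(\lambda)\to B(s)\qquad(\lambda\to\infty). \label{key}
\end{equation}

By convexity $\ell$ is nondecreasing, and by Jensen's inequality $\ell\ge-\E U_1>0$. If $\ell$ had a finite limit $\ell_\infty$, then $B(s)=\ell_\infty(A(s)-s^\tau)$, contrary to (\ref{small}). So $\ell\to\infty$, and (\ref{key}) gives
\begin{equation*}
\Psi_1(P(s)\lambda)/\Psi_1(\lambda)\to s .
\end{equation*}
Hence $\Psi_1(P(s)P(s')\lambda)\sim\Psi_1(P(ss')\lambda)$. Since $\Psi_1(y\lambda)\ge y\Psi_1(\lambda)$ for $y\ge1$, this forces $P(ss')=P(s)P(s')$. By continuity $A(s)=s^\xi$, and $\tau-\rho\le\xi<\tau$ by (\ref{Alow}) and (\ref{small}). Moreover $\Psi_1$, and with it $\log\E e^{-\lambda Z}$, is regularly varying with index $1/(1-\tau+\xi)\in(1,2)$. So $\xi$ is determined by $Z$, and $Z$ is neither normal nor lognormal.

Applying (\ref{key}) to $s$ at $\lambda$, and to $s'$ at $P(s)\lambda$, we find
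\begin{equation*}
B(ss')=s^\xi B(s')+s'^{\,\tau}B(s).
\end{equation*}
Divide by $s'^{\,\tau}$ and let $s'\to\infty$. By (\ref{small}), $B(s)=0$.

We can now take expectations in (\ref{selfsim}). With $\cK(t)=t^\tau-\E N(t)^\tau$,
\begin{equation}
\int_0^\infty\cK(st)\,\mu(dt)=c_1s^\xi,\qquad s>0. \label{conv}
\end{equation}
The kernel $\cK$ is continuous and positive, so $\mu[t,2t]\le Ct^{-\xi}$ for all $t>0$. By Lemma \ref{lem6}, $\cK_\xi(t)=t^{-\xi}\cK(t)$ belongs to $L^1(dt/t)$, and its Fourier transform on the multiplicative group has no zero. Choose $c_0$ so that $c_0\pi_\xi$ also satisfies (\ref{conv}). For continuous $\varphi$ with compact support in $(0,\infty)$, put
\begin{equation*}
\Phi(y)=\int\varphi(y/t)\,t^\xi\,(\mu-c_0\pi_\xi)(dt).
\end{equation*}
This function is bounded and continuous, and $\int\cK_\xi(sy)\Phi(y)\,dy/y=0$ for all $s$, by Fubini's theorem. Wiener's theorem \cite[Section 4.8]{bgt} says that the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1$. So $\Phi=0$ for every $\varphi$, and $\mu=c_0\pi_\xi$. As $\xi$ is the same for all $\mu\in\cM$, so is $c_0$.
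\end{proof}

\section{Appendix}\label{sec7}

\subsection{The Laplace transform to second order}
We compare $\Psi_1$ with a mean field variational problem, in the spirit of nonlinear large deviations \cite{cd}. A first order comparison would not be enough for (\ref{key}), since $\Psi_1$ grows faster than $\lambda$ there.

\begin{lemma}\label{lem5}
Let $0<\tau<1$ and $0<\rho<1/2$. Suppose that $\int_{(0,1]}t^\tau d\mu<\infty$ and $\mu[t,2t]\le Ct^{\rho-\tau}$ for $t\ge1$. Then the functions $\Psi_s$ of (\ref{Us}) are finite on $[0,\infty)$ and, for each $s>0$,
\begin{equation*}
\Psi_s(\lambda)=s\Psi_1(s^{\tau-1}\lambda)+o(\lambda)\qquad(\lambda\to\infty).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the set of continuous, nondecreasing, piecewise linear functions $y$ on $[0,\infty)$ with $y(0)=0$ and with slope $1$ outside a bounded interval. Put
\begin{gather*}
J(y)=\int(t^\tau-y(t)^\tau)\,\mu(dt),\qquad I(y)=\int_0^\infty(y'\log y'-y'+1)\,dt,\\
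\Lambda(\lambda)=\sup_{y\in\mathcal Y}\{\lambda J(y)-I(y)\}.
\end{gather*}
Thus $\Psi_1(\lambda)=\log\E e^{\lambda J(N)}$. Replacing $\mu$ by $\mu^{(s)}$ turns $\Psi_1$ into $\Psi_s$. By the substitution $y(t)=s\tilde y(t/s)$, it turns $\Lambda(\lambda)$ into $s\Lambda(s^{\tau-1}\lambda)$. So it is enough to prove that $\Psi_1$ is finite and that
\begin{equation}
\Lambda(\lambda)\le\Psi_1(\lambda)\le\Lambda(\lambda)+o(\lambda). \label{mf}
\end{equation}

\emph{Lower bound.} The Poisson process $N_y$ with mean function $y$ has relative entropy $I(y)$ with respect to $N$. By the entropy inequality and the concavity of $x^\tau$,
\begin{equation*}
\Psi_1(\lambda)\ge\lambda\E J(N_y)-I(y)\ge\lambda J(y)-I(y).
\end{equation*}
In particular $\Psi_1\ge0$.

\emph{A rough upper bound.} Suppose that $\E e^{\theta\Xi_t}\le e^{\theta^2v_t^2/2}$ for all $\theta\ge0$, with $v_t>0$. Let $\pi$ be a measure with $v=\int v_t\,\pi(dt)<\infty$. Jensen's inequality for the probability $v_t\pi(dt)/v$ gives
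\begin{equation}
\E\exp\Big(\lambda\int(\Xi_t)_+\,\pi(dt)\Big)\le2e^{\lambda^2v^2/2}. \label{subg}
\end{equation}
The hypothesis holds for $\Xi=\E B-B$ whenever $B$ is a Poisson or binomial variable of mean at most $v_t^2$. For $R\ge1$,
\begin{equation*}
J(N)\le CR^\rho+\int_{(R,\infty)}t^{\tau-1}(t-N(t))_+\,\mu(dt).
\end{equation*}
So $\Psi_1(\lambda)\le C\lambda R^\rho+C\lambda^2R^{2\rho-1}+\log2$. Taking $R=\lambda^{1/(1-\rho)}$, we get
\begin{equation}
\Psi_1(\lambda)\le C\lambda^{1/(1-\rho)},\qquad\lambda\ge1. \label{rough}
\end{equation}

\emph{Discretization.} Choose $\eta<1$ with $2\eta>1/(1-\rho)$ and $\eta(3-4\rho)>1$, and put $w=\lambda^\eta$. Define $t_0=0$ and $t_{i+1}=t_i+l_i$, where $l_i=\max(w,t_i/w)$. Stop at the first index $m$ with $t_m\ge\lambda^{2/(1-2\rho)}$, so that $m=O(w\log\lambda)$. Let $\bar N\in\mathcal Y$ interpolate $N$ linearly at $t_0,\dots,t_m$ and have slope $1$ afterwards. From $j!\ge(j/e)^j$ we get
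\begin{equation}
\PP(\bar N=y)\le e^{-I(y)}. \label{point}
\end{equation}
Consider the events
\begin{equation*}
\Omega_1=\{N(t_{i+1})-N(t_i)\le2l_i\text{ for all }i<m\},\qquad \Omega_2=\{\bar N(t)\ge t/2\text{ for all }t\ge w^2\}.
\end{equation*}
Chernoff's bound at the grid points gives $\PP(\Omega_1^c)\le me^{-cw}$ and $\PP(\Omega_2^c)\le me^{-cw^2}$.

The Harris--FKG inequality \cite[Theorem 20.4]{lp} says that square integrable decreasing functionals of a Poisson process have nonnegative covariance. Both $e^{\lambda J(N)}$ and $1_{\Omega_1}$ decrease when points are added. Hence $\E[e^{\lambda J(N)};\Omega_1]\ge e^{\Psi_1(\lambda)}/2$ for large $\lambda$. By (\ref{rough}) and the Cauchy--Schwarz inequality, $\E[e^{\lambda J(N)};\Omega_2^c]\to0$. So, for large $\lambda$,
\begin{equation}
e^{\Psi_1(\lambda)}\le4\,\E[e^{\lambda J(N)};\Omega_1\cap\Omega_2]. \label{restrict}
\end{equation}
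The event $\Omega_1\cap\Omega_2$ is determined by $\bar N$, which takes at most $\exp(Cw\log^2\lambda)$ values on it.

\emph{Conditioning.} Fix one of these values $y$, and put $y^*(t)=y((t-w)_+)$. Then $y^*\in\mathcal Y$, $y^*\le y$ and $I(y^*)=I(y)+w$. On $\{\bar N=y\}$ we have $y^*(t)\le N(t)$ for $t\le w^2$, because the mesh there is $w$. For $t>w^2$,
\begin{equation*}
y^*(t)^\tau-N(t)^\tau\le y(t)^{\tau-1}(y(t)-N(t))_+\le2t^{\tau-1}(y(t)-N(t))_+ .
\end{equation*}
Consequently
\begin{equation*}
J(N)\le J(y^*)+2\int_{(w^2,\infty)}t^{\tau-1}(y(t)-N(t))_+\,\mu(dt).
\end{equation*}
Given $\bar N=y$, the mean of $N(t)$ is $y(t)$. For $w^2<t\le t_m$, the increment of $N$ since the preceding grid point is binomial with mean at most $2t/w$. For $t>t_m$ it is Poisson with mean at most $t$. So (\ref{subg}) applies conditionally, with
\begin{equation*}
v\le C\big(w^{-1/2}w^{2\rho-1}+t_m^{\rho-1/2}\big),\qquad \lambda^2v^2\le C\big(\lambda^{2-\eta(3-4\rho)}+1\big)=o(\lambda).
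\end{equation*}
With (\ref{point}), this gives, uniformly in $y$,
\begin{equation*}
\log\E[e^{\lambda J(N)};\bar N=y]\le\lambda J(y^*)-I(y^*)+w+o(\lambda)\le\Lambda(\lambda)+o(\lambda).
\end{equation*}
Since $w\log^2\lambda=o(\lambda)$, summation over $y$ in (\ref{restrict}) proves (\ref{mf}).
\end{proof}

\subsection{The Wiener condition}

\begin{lemma}\label{lem6}
Let $0<\tau<1$ and $\cK(t)=t^\tau-\E N(t)^\tau$. In the strip $\tau-1<\operatorname{Re}z<\tau$, the integral $\int_0^\infty\cK(t)t^{-z-1}dt$ converges absolutely and has no zero.
\end{lemma}

\begin{proof}
Here $\Gamma(\cdot)$ is Euler's function. We have $\Gamma(1-\tau)x^\tau=\int_0^\infty xe^{-xy}y^{-\tau}dy$ and $\E[N(t)e^{-yN(t)}]=te^{-y}\exp(-t(1-e^{-y}))$. The substitution $w=1-e^{-y}$ gives
\begin{equation*}
\Gamma(1-\tau)\,\cK(t)=t\int_0^\infty e^{-tw}w^{-\tau}g(w\wedge1)\,dw,\qquad g(w)=1-\Big(\frac{w}{-\log(1-w)}\Big)^\tau,
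\end{equation*}
with $g(1)=1$. For $0<v\le1$, the function $g_v(w)=1-(1-w)^v$ is the generating function of a probability on $\{1,2,\dots\}$. Since $g(w)=g_\tau(\int_0^1g_v(w)\,dv)$, we have $g(w)=\sum_{l\ge1}p_lw^l$ with $p_l\ge0$ and $\sum p_l=1$. By Fubini's theorem, applied first to real $z$,
\begin{equation*}
\int_0^\infty\cK(t)\,t^{-z-1}dt=\frac{\Gamma(1-z)}{\Gamma(1-\tau)}\Big(\frac1{\tau-z}+\sum_{l\ge1}\frac{p_l}{z-\tau+l}\Big).
\end{equation*}
In the strip, all the denominators inside the parentheses have positive real part. So the sum has positive real part, and $\Gamma(1-z)\ne0$.
\end{proof}

\end{document}
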